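# The Parameter Dependence of Ontology-Mediated Querying on Databases of Cliquewidth Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ontology-mediated queries (OMQs) that combine the guarded two-variable fragment GF₂ with (unions of) conjunctive queries. On databases of cliquewidth 3, their evaluation is coNP-hard in data complexity. On cliquewidth 2 it is fixed-parameter linear, and we determine the dependence on the OMQ $Q$. Given a 2-expression for the database $D$, time $L(O(|Q|))\cdot|D|$ suffices, where $L$ measures the longest bad sequences of certain finite trees. Unless P = NP, time $L(\lfloor|Q|^{1/3}\rfloor)\cdot\mathrm{poly}(|D|)$ does not. The function $L$ is computable, but it eventually exceeds every function that is provably total in Peano arithmetic, or even in Kripke–Platek set theory with infinity. Both bounds also hold for Datalog on databases of cliquewidth 2, where the lower bound needs no assumption.

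## 1 Introduction

Querying under expressive ontologies is intractable in data complexity, and one remedy is to restrict the structure of the data. Lutz, Sabellek, and Schulze (2022) investigated this for databases of bounded cliquewidth. For several OMQ languages they proved fixed-parameter linearity (FPL), that is, a running time of $f(|Q|)\cdot|D|$ with $f$ computable, and they asked how small $f$ can be. They discovered that tractability in the data has a price: under the exponential time hypothesis, $f$ must be double exponential for some languages whose combined complexity is only ExpTime. They left open their most expressive language, (GF₂, (U)CQ), for which even polynomial data complexity was unknown.

We settle this case. The boundary of tractability lies between cliquewidth 2 and 3. Hardness on cliquewidth 3 follows from a short tiling reduction. Our main result concerns cliquewidth 2, where we prove FPL and, assuming P ≠ NP, identify the optimal $f$ up to a polynomial change of its argument.

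The optimal function $L$ is defined much like the functions in Friedman's finite forms of Kruskal's theorem. We show that it outgrows all provably total functions of Kripke–Platek set theory with infinity (KPω). These include Ackermann's function and all provably total functions of Peano arithmetic. Yet on unrestricted databases, the same evaluation problem is in 2ExpTime (Bárány, Gottlob, and Otto 2014). The growth thus comes entirely from the demand that the running time be a fixed polynomial in the data.

The proofs also apply to Datalog, whose combined complexity is ExpTime. There the lower bound is unconditional. Figure 1 summarizes the results.

| Queries | Cliquewidth | Upper bound on $f(m)$ | Lower bound |
|---|---|---|---|
| (GF₂, (U)CQ) | 2 | $L(O(m))$ | $L(\lfloor m^{1/3}\rfloor)$ is impossible unless P = NP |
| Datalog | 2 | $L(O(m))$ | $L(\lfloor m^{1/3}\rfloor)$ is impossible |
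| (GF₂, (U)CQ) | 3 | | coNP-hard for a fixed OMQ |

*Figure 1: Results for queries of size $m$. The upper bounds assume that a 2-expression is given.*

Both bounds rest on well-quasi-ordering. For the upper bound, we collect databases that entail the query until every database of cliquewidth 2 that entails it contains a small one. A Ramsey lemma limits the size of the next database needed, and $L$ limits the number of rounds.

For the lower bound, we need a successor relation on the constants, but databases of cliquewidth 2 can supply only a linear order. We let a short program recover the successor relation in stages. The part recovered so far spells out a tree. Finding that tree further to the right certifies an upper bound on a position, because the tree maps into no later tree. This bound lets the program double the recovered part.

**Related Work.** Frick and Grohe (2004) proved that monadic second-order (MSO) model checking on words needs a non-elementary $f$ unless P = NP. Lampis (2014) proved conditional non-elementary bounds on threshold graphs. For those problems, a tower of exponentials suffices. Courcelle, Makowsky, and Rotics (2000) showed that unrestricted quantification over edge sets is hard already on cliques. Grohe and Schwandtner (2009) proved that Datalog is bounded on linear orders.

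That cographs are well-quasi-ordered is due to Damaschke (1990). The connection with cliquewidth was developed by Daligault, Rao, and Thomassé (2010), Dumas and Lopez (2026), and Duron, Mählmann, and Toruńczyk (2026). Such theorems yield finite sets of obstructions, but not by themselves a way to compute them or a lower bound on running time.

Our trees resemble the tree patterns of Miklau and Suciu (2004), and the definition of $L$ follows Friedman (see Simpson 1985). Forcing a lossy process to be exact is also the idea behind the lower bounds of Schnoebelen (2010). Our ordinal assignment follows the method of Rathjen and Weiermann (1993).

## 2 Preliminaries

**Databases and Queries.** We use the setting of Lutz, Sabellek, and Schulze (2022). A *database* $D$ is a finite non-empty structure over concept names (unary) and role names (binary). Its set of constants is $\mathrm{adom}(D)$. Subdatabases are always induced.

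GF₂ is guarded first-order logic with two variables, unary and binary relations, no constants, and equality only in guards. An OMQ $Q=(\mathcal O,q)$ from (GF₂, UCQ) consists of a finite set $\mathcal O$ of GF₂-sentences and a union $q$ of conjunctive queries (CQs). We write $D\models Q$ if $q$ holds in every model of $\mathcal O$ that contains the facts of $D$. It suffices to treat Boolean queries, since an answer tuple can be identified by fresh concept names.

Datalog programs are negation-free and safe, and have a nullary goal. Their intensional relations may have any arity. A rule with several heads abbreviates several rules.

A *pair coloring* of $D$ is a map $\mathrm{adom}(D)^2\to\{1,\dots,e\}$, viewed as $e$ additional binary relations.

**Lemma 1.** *Every $Q\in(\mathrm{GF}_2,\mathrm{UCQ})$ is preserved under homomorphisms. From $Q$ one can compute, in primitive recursive time, a number $e$ and a universal first-order sentence $\psi$ such that $D\not\models Q$ iff some pair coloring of $D$ with $e$ colors satisfies $\psi$.*

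*Proof.* Bienvenu et al. (2014) translate $Q$ into an equivalent negation-free disjunctive Datalog program in which the variables of each head atom occur together in some body atom. The translation enumerates types and tests satisfiability, so it takes elementary time. Such programs are preserved under homomorphisms.

A model of the program remains a model when all facts with more than two distinct constants are deleted. Let the color of $(a,b)$ list the intensional facts over $a$ and $b$. The sentence $\psi$ says that these lists agree, the rules hold, and the goal is false. ∎

We call colorings that satisfy $\psi$ *valid*. Validity is inherited by subdatabases.

**Cliquewidth.** In a *labeled* database, every constant has one label from $\{1,\dots,k\}$. A *$k$-expression* $s$ builds a labeled database $D_s$ from databases with a single constant, which may have loops. It uses three operations:

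- disjoint union $\oplus$;
- *insertion* $\alpha^r_{i,j}$ for $i\ne j$, which adds $r(a,b)$ whenever $a$ has label $i$ and $b$ has label $j$;
- *relabeling* $\rho_{i\to j}$ for $i \ne j$, which replaces label $i$ by label $j$.

We say that a database has *cliquewidth $k$* if some $k$-expression builds it, so this always means "at most $k$". The property is inherited by subdatabases. As in the work cited above, evaluation algorithms receive an expression with $O(|D|)$ subexpressions.

For $k=2$, a relabeling gives all constants of its argument the same label. No fact among these constants is added afterwards.

**Trees and the Function $L$.** A *$d$-tree* is a finite rooted unordered tree whose nodes carry *marks* from $\{0,\dots,d\}$. Nodes marked 0 are *anchors*, and the root must be one. The *level* of a node is its distance from the nearest anchor at or above it. All levels must be at most $d$. We write $|t|$ for the number of nodes of $t$.

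A *match* of $t$ in $t'$ is a mark-preserving map $h$ on nodes such that, for every node $w$ with parent $v$:

- if $w$ is not an anchor, then $h(w)$ is a child of $h(v)$;
- if $w$ is an anchor, then $h(w)$ is a proper descendant of $h(v)$.

A match need not be injective or preserve the root. We write $t\preceq t'$ if there is one. A sequence $t_1,t_2,\dots$ of $d$-trees is *bad* if $t_i\not\preceq t_j$ for all $i<j$. It is *controlled* if $|t_i|\le d\cdot i$ for all $i$. Define

$$L(d)=\text{the maximum length of a controlled bad sequence of } d\text{-trees}.$$

**Lemma 2.** *Every bad sequence of $d$-trees is finite. The function $L$ is well defined, monotone, and computable.*

*Proof.* We use the argument of Nash-Williams (1963). If there is an infinite bad sequence, choose one in which each tree is as small as possible given its predecessors. By minimality, the subtrees rooted at non-root anchors of its members are well-quasi-ordered by $\preceq$.

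Now consider, in these members, the nodes whose nearest anchor is the root. The subtree at such a node of level $\ell$ is given by a mark, a finite set of subtrees at level $\ell+1$, and a finite set of subtrees at anchors. By Higman's lemma and downward induction on $\ell\le d$, the subtrees at level $\ell$ are well-quasi-ordered by root-preserving matches. For $\ell=0$ this contradicts badness.

The controlled bad sequences thus form a finitely branching tree without infinite branches. By König's lemma it is finite, and it can be enumerated. Monotonicity is clear. ∎

The next lemma shows that the linear size bound in the definition of $L$ is inessential. Here $g^i$ is the $i$-th iterate of $g$.

**Lemma 3.** *For every primitive recursive $g$ with $g(n)\ge n$, there is a constant $c$ with the following property. If $d \ge 1$ and $t_1,\dots,t_s$ is a bad sequence of $d$-trees with $|t_i|\le g^i(d)$, then $g^{s+1}(d)\le L(cd)$.*

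*Proof.* We use a standard fact (see Figueira et al. 2011). There is an $h$, depending only on $g$, such that for each $n\ge1$ there is a lexicographically decreasing sequence of $g(n)$ vectors in $\mathbb N^h$ whose $j$-th member has entries at most $h\cdot(n+j)$.

Let $t_0$ be an anchor with one child marked $d+1$. Then $t_0,\dots,t_s$ is bad. For $\bar v\in\mathbb N^h$, let $\langle t,\bar v\rangle$ be an anchor with children marked $d+2,\dots,d+h+2$. Below the first child hangs $t$. Below the others hang paths of $v_1+1,\dots,v_h+1$ anchors. As the new marks are unique, $\langle t,\bar v\rangle\preceq\langle t',\bar v'\rangle$ implies $t\preceq t'$ and $\bar v\le\bar v'$ componentwise.

Put $n_i=g^i(d)$. For $i=0,\dots,s$ in turn, list the trees $\langle t_i,\bar v\rangle$, where $\bar v$ runs through the $n_{i+1}$ vectors obtained for $n=n_i$. The resulting sequence is bad and has length at least $n_{s+1}$.

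The $j$-th tree of round $i$ has $O(n_i+j)$ nodes. If $i\ge1$, its position in the sequence is at least $n_i+j$. If $i=0$, its position is $j$, and $n_0+j\le2dj$. For a suitable $c$, we have therefore built a controlled sequence of $cd$-trees. ∎

## 3 Upper Bounds and Algorithms

**Theorem 1.** *Let $Q$ be an OMQ from (GF₂, UCQ) or a Datalog program. Given $Q$ and a 2-expression for $D$, one can decide $D\models Q$ in time $L(O(|Q|))\cdot|D|$.*

Throughout this section, databases use the finite signature $\Sigma$ of $Q$. Other symbols in the input can be ignored.

### 3.1 From Databases to Trees

Take a shortest 2-expression for a labeled database. No insertion occurs twice on a path without a relabeling in between, since the lower occurrence would be redundant. Also, a chain of unary operations contains at most one relabeling.

Add a node with the identity operation above the root and directly below every relabeling. Then remove each $\oplus$-node, passing its arguments to its parent. We call the result a *term*. The value of an inner node is its operation applied to the disjoint union of the values of its children. A term for a database with $n$ constants has $O(|\Sigma|\cdot n)$ nodes.

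**Lemma 4.** *Let $d=3|\Sigma|+4$. To each database $D$ of cliquewidth 2 one can assign a $d$-tree $t(D)$ with $O(|\Sigma|\cdot|\mathrm{adom}(D)|)$ nodes, such that $t(D)\preceq t(D')$ implies that there is a homomorphism from $D$ to $D'$.*

*Proof.* Take a term for $D$ and make its identity nodes the anchors. Mark every other inner node by its operation and every leaf by the label of its constant $a$. Give that leaf one child for each fact $A(a)$ or $r(a,a)$, marked by the relation symbol. Levels are at most $2|\Sigma|+2$.

Suppose a match sends a node $v$ of the term to $v'$. We show by induction on $v$ that the value of $v$ has a label-preserving homomorphism to the value of $v'$. This is clear for leaves. If $v$ is an inner node other than a relabeling, its children go to children of $v'$, and we take the union of their homomorphisms.

If $v$ is a relabeling, its only child goes to some anchor below $v'$. Up to labels, the value of that anchor is a subdatabase of the value of $v'$. Labels are preserved because $v$ and $v'$ give all constants the same label.

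Applying the claim to the root proves the lemma. ∎

### 3.2 GF₂ with UCQs

Fix $b\ge2$. The *type* $\tau(S)$ of a labeled database $S$ is the set of its labeled subdatabases with at most $b$ constants, up to isomorphism. The operations commute with taking subdatabases. So the type of the result of an operation is a monotone function of the types of its arguments.

A pair coloring $\chi$ of $D_s$ is *$k$-narrow* if, for every subexpression $s'$ of $s$, the constants of $s'$ fall into at most $k$ classes. Here $a$ and $a'$ are in the same class if $\chi(a,x)=\chi(a',x)$ and $\chi(x,a)=\chi(x,a')$ for all constants $x$ outside $s'$. The following Ramsey lemma is proved in the appendix.

**Lemma 5.** *For all $\Sigma$ and $b$ there is a $k$ with the following property. For every 2-expression $s$ and every $e$, there is a labeled database $S$, built by a 2-expression, such that*

1. *$\tau(S)\subseteq\tau(D_s)$, and*
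2. *every pair coloring of $S$ with $e$ colors is $k$-narrow on some copy of $D_s$ in $S$.*

*The number $k$ has a primitive recursive bound in $|\Sigma|$ and $b$. The size of $S$ has one in $|\Sigma|$, $b$, $e$, and $|s|$.*

A *$b$-witness* is a database of cliquewidth 2 that satisfies $Q$, while none of its subdatabases with at most $b$ constants does.

**Lemma 6.** *There is a primitive recursive $G$ such that, for all $Q$ and $b$, if a $b$-witness exists, then one with at most $G(|Q|+b)$ constants exists.*

*Proof.* Take $e$ and $\psi$ from Lemma 1 and $k$ from Lemma 5. A $k$-narrow coloring of $D_s$ can be described by annotating the parse tree of $s$ as follows.

- A leaf records the class of its constant $a$ and the color $\chi(a,a)$.
- A non-root node records, for each of its classes, the class of the parent that contains it.
- A $\oplus$-node records the colors, in both directions, between each class of its left argument and each class of its right argument.

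The facts of $D_s$ are MSO-definable in the parse tree, and so is the coloring described by an annotation. Hence an MSO sentence of primitive recursive size defines the set of 2-expressions $s$ such that

(a) no subdatabase of $D_s$ with at most $b$ constants satisfies $Q$, and

(b) no annotation of $s$ describes a valid coloring.

Every expression for a $b$-witness is in this set. By the translation of MSO into tree automata (Thatcher and Wright 1968), the set has a member $s$ of primitive recursive size.

Apply Lemma 5 to $s$. The resulting $S$ inherits (a), since $\tau(S)\subseteq\tau(D_s)$. A valid coloring of $S$ would restrict to a valid $k$-narrow coloring of $D_s$, contradicting (b). So $S\models Q$, and $S$ is a $b$-witness of the required size. ∎

*Proof of Theorem 1 for OMQs.* We may assume that $G$ is increasing and $G(n)\ge n$. The algorithm starts with $b=2$ and searches for a $b$-witness with at most $G(|Q|+b)$ constants. If it finds one, it sets $b:=G(|Q|+b)$ and repeats.

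Let $D_1,D_2,\dots$ be the witnesses found. For $i<j$, there is no homomorphism from $D_i$ to $D_j$. Otherwise its image would induce a subdatabase of $D_j$ that satisfies $Q$ and has at most $|\mathrm{adom}(D_i)|$ constants, contrary to the choice of $D_j$. By Lemma 4, the sequence $t(D_1),t(D_2),\dots$ is bad. By Lemma 2, the search stops after some number $s$ of witnesses.

By Lemma 6, no $b$-witness exists for the final $b$. Thus $D\models Q$ iff some member of $\tau(D)$ satisfies $Q$. The algorithm computes $\tau(D)$ bottom-up along the given expression and checks this.

For the running time, choose $d=O(|Q|)$ with $d\ge|Q|+2$ and $d\ge3|\Sigma|+4$. For a sufficiently large primitive recursive $g$, independent of $Q$, the number $g^i(d)$ bounds $i$, $|t(D_i)|$, and the value of $|Q|+b$ after round $i$. We may also choose $g$ so that the total time is at most $g(g^s(d))\cdot|D|$. By Lemma 3, this is at most $L(cd)\cdot|D|$. ∎

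The proof also shows that, on databases of cliquewidth 2, $Q$ is equivalent to a UCQ that can be computed from $Q$.

### 3.3 Datalog

*Proof of Theorem 1 for Datalog.* Now a $b$-witness is a database of cliquewidth 2 together with a derivable fact that is not derivable in any subdatabase with at most $b$ constants.

Given a witness, choose such a fact with a derivation of least depth. Each premise of its last rule holds or is derivable in a subdatabase with at most $b$ constants. The union of their domains induces a $b$-witness with at most $|Q|\cdot b$ constants. This replaces Lemma 6.

We record the chosen fact $P(a_1,\dots,a_r)$ by fresh concept names: $M_{P,0}$ holds at all constants, and $M_{P,i}$ holds at $a_i$. This takes $O(|Q|)$ names in total. A homomorphism between witnesses then sends chosen fact to chosen fact, so the witnesses found again give a bad sequence. The algorithm and its analysis are otherwise unchanged. ∎

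## 4 Lower Bounds

**Theorem 2.** *On databases of cliquewidth 2, given with a 2-expression, no algorithm evaluates in time $L(\lfloor|Q|^{1/3}\rfloor)\cdot\mathrm{poly}(|D|)$*

1. *all OMQs $Q$ from (GF₂, CQ), unless P = NP;*
2. *all Datalog programs $Q$.*

**Theorem 3.** *There is an OMQ in (GF₂, CQ) whose evaluation on databases of cliquewidth 3 is coNP-hard.*

The assumption in Point 1 is necessary. The existence of a valid coloring is a $\Sigma_2^p$ question about $\psi$ and $D$. So if P = NP, a primitive recursive dependence on $|Q|$ is achievable on all databases.

### 4.1 Tilings

We begin with Theorem 3, whose construction we reuse. Fix a set $\Theta$ of tiles with horizontal and vertical compatibility relations $H$ and $V$ such that the following problem is NP-complete: given $w\in\Theta^n$, can the $n\times n$ square be tiled with first row $w$? Such a system comes from the usual simulation of a fixed Turing machine (van Emde Boas 1997).

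Suppose that a database has constants $1,\dots,n$, that the role $u$ holds between all pairs of them, including loops, and that $\mathsf{next}$ is their successor relation. Add the facts $\mathsf{In}(i)$ and $W_{w_i}(i)$ for $i\le n$, and $\mathsf{First}(1)$. Take the ontology

$$\forall x\forall y\,\Big(u(x,y)\to\bigvee_{\theta\in\Theta}T_\theta(x,y)\Big)$$

and the union of the following CQs, with all variables restricted to $\mathsf{In}$:

$$\begin{array}{ll}
T_\theta(x,y)\wedge T_{\theta'}(x',y)\wedge\mathsf{next}(x,x') & \text{for }(\theta,\theta')\notin H,\\
T_\theta(x,y)\wedge T_{\theta'}(x,y')\wedge\mathsf{next}(y,y') & \text{for }(\theta,\theta')\notin V,\\
W_\theta(x)\wedge\mathsf{First}(y)\wedge T_{\theta'}(x,y) & \text{for }\theta\ne\theta'.
\end{array}$$

A tiling gives a model in which this UCQ is false. Conversely, choosing one tile for each pair in such a model gives a tiling.

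*Proof of Theorem 3.* The database just described has cliquewidth 3. Add its constants in order, with one label for the new constant, one for its predecessor, and one for the rest. This proves the theorem for UCQs.

We now turn $q_1\vee\dots\vee q_m$ into one CQ by a variant of the usual selector construction. Put all existing constants into a concept $\mathsf{Real}$. Add constants $z_1,\dots,z_m$ with facts $Z_i(z_i)$. Add a constant $*$ with $\mathsf{Dummy}(*)$ that satisfies every concept name of the UCQ and has a loop for each of its role names. Join each new constant to all others by $u$ in both directions, which needs only two labels.

For all $i$ and all $j\ne i$, extend the ontology by

$$\forall x\forall y\,\big(u(x,y)\to(Z_i(x)\wedge\mathsf{Real}(y)\to g_i(x,y))\big),$$
$$\forall x\forall y\,\big(u(x,y)\to(Z_i(x)\wedge\mathsf{Dummy}(y)\to g_j(x,y))\big).$$

The new CQ is the conjunction of variable-disjoint copies of all $q_j$. It also has a fresh variable $z$ and an atom $g_j(z,x)$ for each variable $x$ of $q_j$.

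If $q_i$ has a match among the real constants, we extend it by sending $z$ to $z_i$ and all remaining variables to $*$. Conversely, if the roles $g_j$ are interpreted minimally, every match of the new CQ sends $z$ to some $z_i$ and thus sends $q_i$ to real constants. The ontology only chooses relations on $u$-edges, so its models can be restricted to the real constants and extended from them. Hence the answer is preserved. ∎

### 4.2 Recovering the Successor Relation

For cliquewidth 2, the relation $\mathsf{next}$ has to be derived. We first represent trees as databases.

**Lemma 7.** *For every $d$-tree $t$, one can construct in polynomial time a 2-expression for a database $D(t)$ whose constants include the nodes of $t$. The concept name $A_\ell$ holds exactly at the nodes marked $\ell$. The following relations on nodes are defined by unions of $O(d)$ CQs, each with a constant number of atoms, that depend only on $d$:*

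- *$\mathsf{ch}(v,w)$: $w$ is a child of $v$ and not an anchor;*
- *$\mathsf{ds}(v,w)$: $w$ is an anchor and a proper descendant of $v$.*

*Proof.* A node $v$ with mark $\ell$ and level $i$ contributes a constant $v$ with label 1 and facts $A_\ell(v)$ and $\mathsf{Lev}_i(v)$. It also contributes a constant $\hat v$ with label 2. Define

$$s_v=\alpha^{r_i}_{1,2}\Big(\alpha^{\mathsf{tw}}_{1,2}(v\oplus\hat v)\ \oplus\bigoplus_{w}s_w\ \oplus\bigoplus_{w'}\rho_{1\to2}(s_{w'})\Big),$$

where $w$ ranges over the non-anchor children of $v$ and $w'$ over its anchor children. Let $D(t)$ be built by the expression at the root.

When $r_i$ is inserted at $v$, label 1 is carried exactly by $v$ and the nodes reachable from $v$ without entering an anchor. In particular, the $r_i$-edges that leave a node of level $i$ are all inserted at that node. Those that leave a node of level $i+1$ are all inserted at its parent.

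It follows that $\mathsf{ds}(v,w)$ is defined by the union over $i$ of $\mathsf{Lev}_i(v)\wedge r_i(v,w)\wedge A_0(w)$. For $\mathsf{ch}(v,w)$, take the union over $i$ of

$$\exists x\exists y\ \big(\mathsf{Lev}_i(v)\wedge\mathsf{Lev}_{i+1}(w)\wedge\mathsf{tw}(v,x)\wedge\mathsf{tw}(w,y)\wedge r_i(v,y)\wedge r_i(w,x)\big).$$

The last two atoms say that $w$ is in the subtree of $v$, and that $v$ is in the subtree of the parent of $w$. Since the levels force $v\ne w$, this holds iff $v$ is the parent of $w$. ∎

**Codes.** Describe the subtree at a node $v$ with mark $\ell$ by a concept $C_v$. It is the conjunction of $A_\ell$ and one concept $\exists R.C_w$ for each child $w$, where $R=\mathsf{ds}$ if $w$ is an anchor and $R=\mathsf{ch}$ otherwise.

The *code* of $t$ is the concept at its root, written in prefix notation with binary $\sqcap$. It has $3|t|-2$ symbols. A node $x$ of $D(t')$ satisfies this concept iff some match of $t$ in $t'$ sends the root to $x$.

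**The Database.** Let $t_1,\dots,t_s$ be a controlled bad sequence of $d$-trees. Put $p_j=3d\cdot2^{j-1}$ and $N=4p_s$. The database consists of a sequence of *pieces*.

- Each of the constants $1,\dots,N$, called *positions*, is a piece. These appear in their natural order, satisfy $\mathsf{Pos}$, and have a $u$-loop.
- Each $D(t_j)$ is a piece, placed directly after position $4p_j$.

Whenever $a$ is in an earlier piece than $a'$, we add $a<a'$, $u(a,a')$, and $u(a',a)$. This preserves cliquewidth 2: give label 1 to everything built so far and label 2 to the next piece.

We write the code of $t_j$ on consecutive positions starting at $p_j$, using a fact $S_\sigma(p)$ for symbol $\sigma$ at position $p$. Since $3|t_j|\le3dj\le p_j$, the code ends before $2p_j=p_{j+1}$. Finally, we add $\mathsf{Start}(p_j)$ for all $j\le s$, and $M(6d)$.

**The Program.** Let $x\prec y$ abbreviate $\mathsf{Pos}(x),\,x<y,\,\mathsf{Pos}(y)$. The program $\Pi_d$ starts with the following rule, where $i$ ranges over $1,\dots,6d-1$:

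$$\mathsf{eq}(x_1,x_4),\ \mathsf{next}(x_i,x_{i+1})\ \leftarrow\ x_1\prec\dots\prec x_{6d},\ M(x_{6d}).\tag{1}$$

The next rules parse and evaluate codes. Here $0\le\ell\le d$ and $R\in\{\mathsf{ch},\mathsf{ds}\}$, and $R(x,y)$ is expanded using Lemma 7.

$$\begin{aligned}
\mathsf{end}(p,p)&\leftarrow S_{A_\ell}(p)\\
\mathsf{sat}(p,x)&\leftarrow S_{A_\ell}(p),\ A_\ell(x)\\
\mathsf{end}(p,z)&\leftarrow S_{\exists R}(p),\ \mathsf{next}(p,p'),\ \mathsf{end}(p',z)\\
\mathsf{sat}(p,x)&\leftarrow S_{\exists R}(p),\ \mathsf{next}(p,p'),\ R(x,y),\ \mathsf{sat}(p',y)\\
\mathsf{end}(p,z')&\leftarrow\varphi,\ \mathsf{end}(p'',z')\\
\mathsf{sat}(p,x)&\leftarrow\varphi,\ \mathsf{sat}(p',x),\ \mathsf{sat}(p'',x)
\end{aligned}\tag{2}$$

The body $\varphi$ is $S_\sqcap(p),\ \mathsf{next}(p,p'),\ \mathsf{end}(p',z),\ \mathsf{next}(z,p'')$. The last three rules extend the successor relation, with $i$ ranging over $0,\dots,3$:

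$$\mathsf{le}(p,y)\leftarrow\mathsf{Start}(p),\ \mathsf{sat}(p,x),\ \mathsf{Pos}(y),\ y<x\tag{3}$$
$$\mathsf{le}(p,y_0)\leftarrow\mathsf{next}(p,p'),\ y_0\prec\dots\prec y_4,\ \mathsf{le}(p',y_4)\tag{4}$$
$$\mathsf{eq}(p',y_4),\ \mathsf{next}(y_i,y_{i+1})\leftarrow\mathsf{eq}(p,y_0),\ \mathsf{next}(p,p'),\ y_0\prec\dots\prec y_4,\ \mathsf{le}(p',y_4)\tag{5}$$

The program has $O(d)$ rules and size $O(d^2\log d)$. It does not depend on the trees.

**Lemma 8.** *On the database above, $\Pi_d$ derives $\mathsf{next}(x,y)$ iff $x$ and $y$ are positions with $y=x+1$. Every derived fact lies on a $u$-edge.*

*Proof.* We first show, by induction on derivations, that derived facts have the following meanings. All arguments are positions, except the second argument of $\mathsf{sat}$, which is a tree node.

- $\mathsf{next}(x,y)$: $y=x+1$.
- $\mathsf{end}(p,z)$: the subconcept that starts at $p$ ends at $z$.
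- $\mathsf{sat}(p,x)$: the node $x$ satisfies the subconcept that starts at $p$.
- $\mathsf{le}(p,y)$: $y\le4p$.
- $\mathsf{eq}(p,y)$: $y=4p$.

Rule (1) has only the match $x_i=i$. Rules (2) follow the syntax and semantics of concepts.

In Rule (3), we have $p=p_j$ for some $j$, and $x$ lies in some $D(t_l)$ with $t_j\preceq t_l$. Since the sequence is bad, $l\le j$. Therefore $y\le4p_l\le4p_j$.

In Rule (4), we have $y_0\le y_4-4\le4p$. In Rule (5), we have $4p=y_0<\dots<y_4\le4p+4$, so the $y_i$ are consecutive. This completes the induction, and it also proves the claim about $u$-edges.

For the converse, we show by induction on $j\le s+1$ that all successor facts on $1,\dots,2p_j$ are derived. For $j=1$, this is Rule (1).

Assume it holds for some $j\le s$. The code of $t_j$ lies within these positions, so Rules (2) derive $\mathsf{sat}(p_j,x)$ for the root $x$ of $t_j$. Rule (3) gives $\mathsf{le}(p_j,4p_j)$, and Rule (4) then gives $\mathsf{le}(p,4p)$ for all $p\le p_j$. Starting from $\mathsf{eq}(1,4)$, Rule (5) derives $\mathsf{eq}(p,4p)$ for all $p\le p_j$. Along the way it derives all successor facts up to $4p_j=2p_{j+1}$. ∎

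An OMQ can simulate $\Pi_d$ on this database. For each intensional relation $P$, put

$$\forall x\forall y\,\big(u(x,y)\to P(x,y)\vee\overline P(x,y)\big)$$

into the ontology. For each rule with head $P(x,y)$, put into the UCQ the conjunction of its body with $\overline P(x,y)$.

By Lemma 8 and induction on derivations, every model that falsifies these CQs contains all derived facts. Conversely, we get such a model by interpreting each $P$ as in the least fixed point and $\overline P$ as its complement.

### 4.3 The Reduction

*Proof of Theorem 2.* Consider an input word of large length $n$. We first need a long bad sequence that can be found in polynomial time.

Let $s_0=\lceil\log\log n\rceil$, and let $d_0$ be least with $L(d_0)\ge s_0$. We have $d_0\le s_0$, because roots with one child marked $1,\dots,s_0$ form a controlled bad sequence of $s_0$-trees. Exhaustive search finds $d_0$ and a controlled bad sequence of $s_0$ many $d_0$-trees in time $2^{\mathrm{poly}(s_0)}$, which is polynomial in $n$.

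Apply the construction from Lemma 3 with $g(x)=2x$. For this $g$ the vectors can be a plain countdown, so the construction takes polynomial time. It yields a controlled bad sequence of at least $2^{s_0+1}$ many $d$-trees, where $d=cd_0$.

Keep the first $\lceil\log n\rceil$ trees and build the database of Section 4.2 with its 2-expression. It has $N\ge n$ positions, where $N=O(dn)$, and it has polynomial size.

*Point 1.* Write the tiling input on the first $n$ positions. Combine the OMQ that simulates $\Pi_d$ with the tiling OMQ by taking the unions of their ontologies and of their UCQs. The result is entailed iff there is no tiling. The selector construction of Section 4.1 turns it into an OMQ $Q$ from (GF₂, CQ) of size $O(d^2\log d)$, and it keeps the cliquewidth at 2.

As $n$ tends to infinity, so does $d_0$. For all large $n$ we therefore have $\lfloor|Q|^{1/3}\rfloor\le d_0-1$, and so

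$$L(\lfloor|Q|^{1/3}\rfloor)\le L(d_0-1)<s_0.$$

An algorithm as in the theorem would thus solve the tiling problem in polynomial time.

*Point 2.* Every language in P is decided by a fixed Datalog program if the input word is given by its successor relation, its endpoints, and one unary relation per letter (see Dantsin et al. 2001). Write the word on the first $n$ positions. Let $Q$ consist of $\Pi_d$ and this program, restricted to these positions.

The same estimate applies. Neither the exponent of the reduction nor that of the assumed algorithm depends on the language. Hence $\mathrm P\subseteq\mathrm{DTIME}(n^a)$ for a single constant $a$, contradicting the time hierarchy theorem. ∎

## 5 The Growth of $L$

**Theorem 4.** *If $f$ is a computable function that is provably total in KPω, then $f(m)<L(\lfloor m^{1/3}\rfloor)$ for all large $m$.*

Theorem 2 therefore excludes every such $f$ as the parameter dependence. This holds unconditionally for Datalog, and for (GF₂, CQ) unless P = NP.

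We recall the ordinal notations for KPω (Rathjen and Weiermann 1993; Van der Meeren, Rathjen, and Weiermann 2017). Let $\Omega$ be the first uncountable ordinal, and put $\Omega_0=1$ and $\Omega_{n+1}=\Omega^{\Omega_n}$. Each $\xi<\sup_n\Omega_n$ has a unique form

$$\xi=\Omega^{\xi_1}\beta_1+\dots+\Omega^{\xi_l}\beta_l,\qquad\xi>\xi_1>\dots>\xi_l,\quad0<\beta_i<\Omega.$$

Its set of coefficients is $K(\xi)=\{\beta_1,\dots,\beta_l\}\cup\bigcup_iK(\xi_i)$. The collapsing function $\vartheta$ maps these ordinals to countable ones and has two properties:

(ϑ1) All members of $K(\xi)$ are below $\vartheta(\xi)$.

(ϑ2) If $\xi\le\xi'$ and all members of $K(\xi)$ are below $\vartheta(\xi')$, then $\vartheta(\xi)\le\vartheta(\xi')$.

The Bachmann–Howard ordinal is $\sup_n\vartheta(\Omega_n)$. Each $\beta<\vartheta(\Omega_n)$ has a finite notation $\vartheta(\xi_1)+\dots+\vartheta(\xi_l)$ with $l\ge0$, non-increasing summands, and all $\xi_i<\Omega_n$. The coefficients of the $\xi_i$ are written recursively in the same way.

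We use the following consequence of the ordinal analysis of KPω (Jäger 1982; Friedman and Sheard 1995; see Rathjen 1999).

(∗) If $f$ is provably total in KPω, then there are a number $n$ and primitive recursive functions $\delta$ and $g$ as follows. All $\delta(m,i)$ are notations below $\vartheta(\Omega_n)$. Moreover $f(m)\le g(m+s)$, where $s$ is largest with $\delta(m,1)>\dots>\delta(m,s)$.

**Lemma 9.** *For every $n$, there is a primitive recursive map $T$ from notations below $\vartheta(\Omega_n)$ to $(2n+4)$-trees such that $T(\beta)\preceq T(\beta')$ implies $\beta\le\beta'$.*

*Proof.* An *$i$-th item* is a node marked 1 that has a child marked 2, below which hangs a path of $i$ anchors. A match can send an $i$-th item only to a $j$-th item with $j\ge i$. We define $T(\beta)$ together with auxiliary trees $U(\xi)$.

- For $\beta=\vartheta(\xi_1)+\dots+\vartheta(\xi_l)$, the root of $T(\beta)$ is an anchor. Its children are one $i$-th item for each $i\le l$. This item has $U(\xi_i)$ as a further child subtree.
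- For $\xi=\Omega^{\xi_1}\beta_1+\dots+\Omega^{\xi_l}\beta_l$, the root of $U(\xi)$ is marked 3. Its children are one $i$-th item for each $i\le l$. This item has $U(\xi_i)$ as a further child subtree. It also has a child marked 4, below which hangs $T(\beta_i)$.

Exponents are nested at most $n$ deep, so levels are at most $2n+4$. We prove two claims by simultaneous induction on the size of the target tree.

(a) If $T(\beta)\preceq T(\beta')$, then $\beta\le\beta'$.

(b) If $U(\xi)$ has a root-preserving match in $U(\xi')$, then $\xi\le\xi'$, and each member of $K(\xi)$ is at most some member of $K(\xi')$.

For (b), the $i$-th item goes to a $j$-th item with $j\ge i$. By induction, $\xi_i\le\xi'_j$ and $\beta_i\le\beta'_j$, and each member of $K(\xi_i)$ is at most some member of $K(\xi'_j)$. This gives the claim on coefficients. It also gives $\Omega^{\xi_i}\beta_i\le\Omega^{\xi'_j}\beta'_j\le\Omega^{\xi'_i}\beta'_i$ for every $i$, and hence $\xi\le\xi'$.

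For (a), assume $\beta>0$. Suppose first that the match preserves the root. The $i$-th item goes to a $j$-th item with $j\ge i$. By (b), (ϑ1), and (ϑ2), we get $\vartheta(\xi_i)\le\vartheta(\xi'_j)\le\vartheta(\xi'_i)$. Thus $\beta\le\beta'$.

Otherwise, the root goes to a lower anchor that has a child marked 1. The image then lies within $T(\gamma)$ for some $\gamma\in K(\xi'_j)$. By induction and (ϑ1), $\beta\le\gamma<\beta'$. ∎

*Proof of Theorem 4.* Let $f$ be provably total, and take $n$, $\delta$, $g$, and $s$ from (∗). For $m\ge2n+4$, Lemma 9 shows that $T(\delta(m,1)),\dots,T(\delta(m,s))$ is a bad sequence of $m$-trees.

Enlarge $g$ so that it is increasing, $g(x)>x$, and the $i$-th tree has at most $g(m+i)$ nodes. Then $g(m+i)\le(g\circ g)^i(m)$ for $i\ge1$. Lemma 3, applied to $g\circ g$, gives a constant $c$ with $f(m)\le g(m+s)\le L(cm)$ for all large $m$.

Now apply this conclusion to the provably total function $f'(x)=1+\max_{y\le x^4}f(y)$, with its constant $c$. For large $m$, the number $x=\lfloor m^{1/3}/c\rfloor$ satisfies $x^4\ge m$. Hence $f(m)<f'(x)\le L(cx)\le L(\lfloor m^{1/3}\rfloor)$. ∎

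## 6 Conclusion

Unless P = NP, cliquewidth 2 is the largest cliquewidth on which (GF₂, (U)CQ) is tractable, and $L$ describes the optimal parameter dependence there.

Several questions remain. Theorem 4 bounds $L$ from below in terms of the Bachmann–Howard ordinal. We expect this to be its exact level in the fast-growing hierarchy, but have not proved it. Our lower bound uses a number of role names that grows with the query, and it would be interesting to know the optimal dependence for a fixed data signature. One could also ask which restrictions on the shape of the CQs make the dependence elementary.

## A Proofs for Section 3

We prove Lemma 5. Fix $\Sigma$ and $b\ge2$. All labeled databases below are built by 2-expressions. We write $S\le S'$ if $S$ is isomorphic to a labeled subdatabase of $S'$.

We first handle colorings of single constants. To do so, we cover each database by a family that has a description of bounded size. These descriptions are modeled on the expressions for ideals of trees of Goubault-Larrecq and Schmitz (2016).

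**Schemes.** A *hole* is a distinguished constant without unary facts or loops. To *fill* it with a database $Y$, replace it by a copy of $Y$ whose constants all inherit the label of the hole and its edges to other constants. Any labels of $Y$ are ignored. We write $S(Y)$ for the result of filling all holes of $S$ with $Y$. Filling commutes with the operations of 2-expressions.

A *scheme* $E$ defines, for each $n\ge1$, a labeled database $E[n]$ that may contain holes. There are five kinds of schemes.

- A *leaf* is a labeled database with one constant, and it defines itself.
- The scheme $\square_i$ defines a hole with label $i$.
- If $o$ is an insertion, a relabeling, or the identity, then $o(E_1,\dots,E_m)$ defines $o(E_1[n]\oplus\dots\oplus E_m[n])$.
- The scheme $E^*$ defines the disjoint union of $n$ copies of $E[n]$.
- If $F$ has holes and $B$ has none, then $\mu_i(F,B)$ defines $Y_n$ with all labels set to $i$, where $Y_0=B[n]$ and $Y_{j+1}=F[n](Y_j)$. This scheme has no holes.

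The size of $E[n]$ has a primitive recursive bound in $|E|$ and $n$. Each non-hole constant of $E[n]$ stems from one leaf of $E$. A coloring of these constants is *canonical* if the color of a constant depends only on that leaf. The resulting map from leaves to colors is its *pattern*.

**Lemma 10.** *Let $E$ have $\ell$ leaves, and let $N\ge(n+1)c^\ell$. Every coloring of the non-hole constants of $E[N]$ with $c$ colors is canonical on some copy of $E[n]$, where holes correspond to holes.*

*Proof.* We use induction on $E$. Leaves and holes are trivial. For $o(E_1,\dots,E_m)$, we treat the arguments separately. For a starred scheme, choose a canonical copy in each of the $N$ summands. At least $n$ of them have the same pattern.

Let $E=\mu_i(F,B)$. Then $E[N]$ is arranged as a tree with $N$ layers of copies of $F[N]$, followed by one layer of copies of $B[N]$. In each of these, choose a canonical copy of $F[n]$ or $B[n]$. Discard the other constants and holes, together with the contents of the discarded holes. What remains is a complete $a$-ary tree, where $a\ge1$ is the number of holes of $F[n]$.

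For each $F$-node, choose one $B$-node below it. Let the *kind* of the $F$-node be the pair of their patterns. There are at most $c^\ell$ kinds.

For a kind $\kappa$, a *$\kappa$-tree* of height 0 is empty. One of height $j+1$ consists of a node of kind $\kappa$ and, in the subtree of each of its children, a $\kappa$-tree of height $j$. For any numbers $n_\kappa$, a complete tree with at least $\sum_\kappa n_\kappa$ layers contains a $\kappa$-tree of height $n_\kappa$ for some $\kappa$. This is trivial if some $n_\kappa$ is 0. Otherwise, decrease $n_\kappa$ by one for the kind $\kappa$ of the root, and apply induction below each child. Either one child yields a tree of another kind, or all children yield $\kappa$-trees, which the root extends.

We thus find a $\kappa$-tree of height $n+1$. Replace its bottom nodes by their chosen $B$-nodes. The selected constants form a canonical copy of $E[n]$. ∎

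**Lemma 11.** *There is a number $k$, with a primitive recursive bound in $|\Sigma|$ and $b$, such that the following holds. For every labeled database $S$ that has a term with $n_0$ nodes, there is a scheme $E$ without holes and of size at most $k$ such that*

- *$\tau(E[n])\subseteq\tau(S)$ for all $n$, and*
- *$S\le E[n]$ for all $n\ge n_0$.*

*Proof.* Fix the term. Say that a scheme without holes *fits* a node if it has the two listed properties for the value of that node. The *plain type* of a database or node is its type with labels ignored.

We first construct fitting schemes for the relabeling nodes $v$, by induction on the cardinality of the plain type $\pi$ of $v$. Call a relabeling node at or below $v$ *full* if its plain type is $\pi$. Plain types of relabeling nodes can only shrink downwards. So the full nodes form a tree with root $v$, and all other relabeling nodes below $v$ already have fitting schemes of bounded size.

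*Step 1: compressing segments.* The *segment* of a full node $w$ is the part of the term from $w$ down to the next relabeling nodes or leaves. It has height $O(|\Sigma|)$. Replace each relabeling node at its bottom by $\square_i$, with the appropriate label $i$, if that node is full. Otherwise replace it by its fitting scheme.

Now process the segment bottom-up. Whenever more than $b$ children of a node have the same scheme, keep only $b$ of them and star each. This gives a scheme $F_x$ for each node $x$ of the segment. It has two properties.

(i) Let $n\ge n_0$. Suppose that the values of all full nodes at the bottom of the segment embed into $Y$, ignoring labels. Then the value of $x$ embeds into $F_x[n](Y)$.

(ii) Fill the holes of any $F_x[n]$ with databases, not necessarily equal, whose plain types are contained in $\pi$. Then the type of the result is contained in the type of the value of $x$.

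Both follow by induction along the segment. For (i), a star supplies at least as many copies as there were children. For (ii), consider at most $b$ constants from a starred group. They lie in at most $b$ summands. The part in each summand embeds into the value of any original child of the group. There were more than $b$ such children, so the parts can be sent to different ones.

If the schemes of the children have size at most $k'$, then the size of $F_x$ is bounded in terms of $b$, $k'$, and the number of schemes of size at most $k'$. Hence the schemes $F_w$ for full nodes $w$ have bounded size, and only boundedly many are distinct.

Moreover, $F_w$ has a hole if the bottom of its segment contains a full node. Since $b\ge2$, it has at least two hole symbols if the bottom contains two full nodes.

*Step 2: combining segments.* If $v$ is the only full node, then $F_v$ fits $v$. Otherwise, let $F_1,\dots,F_p$ be the distinct schemes $F_w$ with holes, and let $B_1,\dots,B_q$ be those without. We ignore labels in this step, and we substitute a scheme for $\square_i$ by placing a relabeling to $i$ above it.

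Obtain $F$ by substituting $F_2$ for all holes of $F_1$, then $F_3$ for all holes of the result, and so on. Then $Y$ and every $F_j[n](Y)$ embed into $F[n](Y)$.

If $q=1$, put $B=B_1$. If $q>1$, the tree of full nodes branches, so some $F_j$ has at least two hole symbols. Substitute $B_1$ for one of them and $B_2$ for the others. Repeat this with the result and $B_3$, and so on. We obtain a scheme $B$ without holes such that every $B_l[n]$ embeds into $B[n]$.

Let $i$ be the label assigned by $v$. We claim that $\mu_i(F,B)$ fits $v$. By (ii), all databases $Y_j$ in its definition have plain type contained in $\pi$. Now let $n\ge n_0$. The $Y_j$ form an increasing chain. By (i) and induction on $j$, the value of a node of height $j$ in the tree of full nodes embeds into $Y_j$. In particular, the value of $v$ embeds into $Y_n$.

This completes the induction. Finally, apply Step 1 to the segment below the root of the term, replacing all relabeling nodes at its bottom by fitting schemes. The result fits the root.

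Each stage of the induction increases the size bound by a fixed primitive recursive function of the previous bound, $|\Sigma|$, and $b$. The number of stages is at most the number of $\Sigma$-databases with at most $b$ constants, up to isomorphism. So $k$ has a primitive recursive bound. ∎

Together, the two lemmas give the following statement, where we take $S^+=E[(n_0+1)c^k]$.

(†) For every $S$ and $c$, there is an $S^+$ of primitive recursive size with $\tau(S^+)\subseteq\tau(S)$ such that every $c$-coloring of its constants uses at most $k$ colors on some copy of $S$.

*Proof of Lemma 5.* We prove a stronger statement by induction on $s$. For each $c$, we construct a database $S(s,c)$ whose type is contained in $\tau(D_s)$. For every pair coloring $\chi$ with $e$ colors and every coloring $\gamma$ of its constants with $c$ colors, it will contain a copy of $D_s$ on which $\chi$ is $k$-narrow, even when the classes are further split according to $\gamma$. The lemma is the case $c=1$.

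If $s$ introduces a single constant, take $D_s$. If $s=o(s_1)$ for a unary operation $o$, take $o(S(s_1,c))$. Every copy of $D_{s_1}$ in $S(s_1,c)$ then becomes a copy of $D_s$.

If $s=s_1\oplus s_2$, let $m_2$ be the number of constants of $D_{s_2}$. Put $S_1=S(s_1,\,c\,e^{2m_2})$, and let $m_1$ be the number of its constants. Put $S_2=S(s_2,\,c\,e^{2m_1})$. Let $S(s,c)$ be the database $(S_1\oplus S_2)^+$ given by (†) for $c$ colors. Its type is contained in $\tau(D_s)$. Given $\chi$ and $\gamma$, we find the required copy in three steps.

1. Choose a copy of $S_1\oplus S_2$ on which $\gamma$ takes at most $k$ values.
2. Color each constant of $S_2$ by its $\gamma$-color and its $\chi$-colors to and from all constants of $S_1$. Choose a copy of $D_{s_2}$ in $S_2$ by induction.
3. Color each constant of $S_1$ by its $\gamma$-color and its $\chi$-colors to and from this copy of $D_{s_2}$. Choose a copy of $D_{s_1}$ in $S_1$ by induction.

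The two copies together form a copy of $D_s$. Step 1 bounds the number of classes for $s$ itself. Steps 2 and 3 do so for the subexpressions of $s_2$ and of $s_1$, respectively.

The construction visits each subexpression once. It takes $O(|s|)$ steps, each of which applies a fixed primitive recursive function to numbers already obtained. The size of $S(s,1)$ therefore has a primitive recursive bound. ∎
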